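# Number of Optimal Bases in a Parametric Nonlinear Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Washburn's finite method allocates $m$ resources to $n$ activities by finding an optimal basis, which is a forest. We multiply all resources by a common factor $t>0$ and ask how many bases are needed, in the worst case, to have an optimal one for every $t$. The objective is a positively weighted sum of copies of one decreasing, strictly convex, continuously differentiable function whose second derivative at zero exists and is positive. This includes the exponential case. The answer has exact order $n^m$ for fixed $m$ and $m^{n-1}$ for fixed $n$. It equals $n^2$ when $m=2$, and it is $2^{\Theta(n)}$ when $m=n$. The lower bounds concern the exact optimum for all $t$, and not the work of solving one instance.

**Key Words.** Nonlinear allocation problems, parametric programming, transportation problems, optimal search, lower bounds.

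## 1. Introduction

For $t>0$, let (NLP($t$)) denote the program

$$\min \sum_{j=1}^n V_j h(y_j), \tag{1}$$

$$\text{s.t.}\quad \sum_{i=1}^m E(i,j)x_{ij}=y_j,\qquad \sum_{j=1}^n x_{ij}=tb_i,\qquad x\ge 0. \tag{2}$$

The data are $V>0$, a nonzero vector $b\ge0$, and a matrix $E\ge0$ having no zero row. The function $h$ is fixed throughout. It is decreasing, strictly convex, and continuously differentiable on $[0,\infty)$, and $h'$ has a finite, positive right derivative at 0. By rescaling, we take $h'(0)=-1$ and $h''(0)=1$. The exponential case is $h(y)=e^{-y}$. There, one can think of row $i$ as a fleet of $b_i$ searchers, column $j$ as a region, and $t$ as the time available for search.

Washburn (Ref. 1) shows that some optimal allocation $x$ has an acyclic graph $\{(i,j):x_{ij}>0\}$, and his method SIMPLX finds such a graph in finitely many pivots. We call the graph, taken on all $m+n$ nodes, an optimal basis at $t$.

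For a single resource, more is available. As $t$ grows, the columns come into use one at a time in a fixed order. A list of $n$ bases therefore solves the problem for every $t$ at once, and a single instance is solved by running down the list (Refs. 2–4). Our question is how far this stronger property carries over to the problem of Ref. 1.

Let $R(m,n)$ be the smallest number such that, whatever the data, some list of $R(m,n)$ bases contains an optimal basis for every $t>0$. Thus $R(1,n)=n$. Since rows with $b_i=0$ and zero columns can be added freely, $R$ is nondecreasing in both arguments. We will prove that

$$R(m,n)=\Theta(n^m)\ \text{ for fixed } m,\qquad R(m,n)=\Theta(m^{n-1})\ \text{ for fixed } n.$$

We also show that $R(2,n)=n^2$, and we determine $\log R(m,n)$ within an absolute constant factor when both arguments grow.

Long parametric paths are known for other problems. Zadeh (Ref. 5) constructs networks in which the minimum cost flow changes exponentially often as the flow value increases; see also Refs. 6–7. Exponential solution paths occur for the lasso (Ref. 8) and for support vector machines (Ref. 9). These results do not give the order of growth for a network in which one side has fixed size. Nesting in Zadeh's manner uses two nodes of that side for each level, and so produces only about half of the correct exponent. Rörig, Witte, and Ziegler (Ref. 10) obtain sharp exponents for plane sections of zonotopes of fixed dimension, but without a network restriction on the generators.

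The main new step here is Lemma 3.1, a nesting that uses one node for each level. We know of no earlier result of that strength, even for the linear transportation problem. Lemmas 3.2 and 3.3 follow Zadeh's idea, and the upper bound rests on a count due to Develin and Sturmfels (Ref. 11).

## 2. Upper Bound

Given a feasible pair $(x,y)$, define

$$\mu_j=-V_jh'(y_j)>0,\qquad \lambda_i=\max_j E(i,j)\mu_j>0.$$

By the Karush–Kuhn–Tucker conditions, the pair is optimal if and only if

$$E(i,j)\mu_j=\lambda_i\qquad\text{whenever }x_{ij}>0. \tag{3}$$

Strict convexity makes the optimal $y$ unique, and with it $\mu$ and $\lambda$. Column $j$ will be called active if $y_j>0$. The first lemma is a standard kind of monotonicity statement.

**Lemma 2.1.** Each optimal $y_j$ is nondecreasing in $t$.

**Proof.** Let $t<t'$, and use primes for an optimal solution at $t'$. If some $y_j'<y_j$, then $\theta=\max_j\mu_j'/\mu_j>1$. Let $J$ be the set of columns attaining this maximum, so that $y_j'<y_j$ on $J$. Let $I$ be the set of rows with $x_{ij}>0$ for some $j\in J$.

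For $i\in I$, condition (3) gives $\lambda_i'\ge\theta\lambda_i$. If also $x'_{ik}>0$, then

$$\theta\lambda_i\le\lambda_i'=E(i,k)\mu_k'\le\theta E(i,k)\mu_k\le\theta\lambda_i .$$

Hence $k\in J$ and $E(i,k)\mu_k=\lambda_i$. It follows that

$$\sum_{j\in J}\mu_jy_j'\ \ge\ t'\sum_{i\in I}\lambda_ib_i\ \ge\ t\sum_{i\in I}\lambda_ib_i\ \ge\ \sum_{j\in J}\mu_jy_j,$$

which is a contradiction. □

Suppose that a bipartite graph has a cost $c_{ij}$ on each edge. Call a subgraph tight if there are numbers $\rho_i,\pi_j$ such that

$$c_{ij}+\pi_j\ge\rho_i \tag{4}$$

on all edges, with equality exactly on the subgraph. The definition is symmetric in the two sides, as a change of signs shows. Call $c$ generic if its alternating sum around every cycle is nonzero.

We use the following result (Ref. 11, Corollary 25), restated in terms of graphs.

**Lemma 2.2.** For generic costs on the complete $m\times a$ bipartite graph, the number of tight subgraphs with no isolated node and with $k+1$ components is

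$$\frac{(m+a-k-2)!}{(m-k-1)!\,(a-k-1)!\,k!},\qquad 0\le k<\min(m,a).$$

The sum of these numbers over $k$ is the Delannoy number

$$F(m,a)=\sum_k 2^k\binom{m-1}{k}\binom{a-1}{k}.$$

**Theorem 2.1.** For all $m,n\ge 1$,

$$R(m,n)\le\sum_{a=1}^nF(m,a)\le 2^{\min(m,n)-1}\binom{m+n-1}{m}. \tag{5}$$

**Proof.** Rows with $b_i=0$ can be deleted, because $F$ is nondecreasing in $m$. Start with the cost $-\log E(i,j)$ where $E(i,j)>0$, and a large constant where $E(i,j)=0$. Perturb these costs slightly to obtain generic costs $c$.

There are finitely many cycles, and a transportation flow is optimal exactly when no cycle improves it. If the constant is large enough and the perturbation small enough, every flow that is optimal for $c$ therefore has two properties, whatever the supplies and demands. It minimizes the total flow on edges with $E(i,j)=0$. Subject to that, it minimizes the cost $-\log E$ on the remaining edges.

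Fix $t$ and an optimal $x$, and let $A$ be the set of active columns. As in Lemma 2.1 of Ref. 1, the numbers $\lambda_ix_{ij}$ form a flow from the rows to $A$, with supplies $t\lambda_ib_i$ and demands $\mu_jy_j$. Conversely, any such flow that uses only edges with $E(i,j)\mu_j=\lambda_i$ gives an optimal allocation.

Choose the flow with these supplies and demands that is optimal for $c$. It avoids edges with $E(i,j)=0$, since $x$ does. On all other edges,

$$-\log E(i,j)\ge\log\mu_j-\log\lambda_i,$$

with equality on the edges used by $x$. The chosen flow must therefore also use only edges where equality holds, and so it gives an optimal allocation.

Since $c$ is generic, the chosen flow is the unique optimum for $c$, and its graph is acyclic. By strict complementary slackness, that graph is tight for $c$ restricted to the columns in $A$. No row and no column of $A$ is isolated. Thus $F(m,|A|)$ bases suffice for all values of $t$ with active set $A$.

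By Lemma 2.1, there is at most one active set of each size, which proves the first inequality. For the second, use Vandermonde's identity to obtain

$$F(m,a)\le2^{\min(m,n)-1}\binom{m+a-2}{m-1},$$

and sum over $a$. □

## 3. Parametric Transportation Problems

The lower bounds will first be proved for linear problems. A transportation problem consists of a bipartite graph with edge costs and positive node masses, the two sides having equal total mass. A spanning tree is **strictly optimal** if it is tight and the flow on it that meets the masses is positive on every edge.

**Definition 3.1.** A system is a family of transportation problems with a fixed graph and fixed costs, indexed by $0<\tau<L$. The nodes on one side are items and have constant masses, called sizes. The nodes on the other side are hubs and have masses $d(\tau)=d+\tau\delta$, called loads. The system has $N$ trees if there are $N$ distinct spanning trees, each strictly optimal for some $\tau$.

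We call $\delta$ the drift and refer to the numbers $\pi_j$ in (4) as prices. A tree is tight when there are prices for which it joins each item $i$ to exactly those adjacent hubs that minimize $c_{ij}+\pi_j$. In each induction below, prices are fixed for each of the old trees, and $K$ is a number greater than every difference between two prices belonging to the same old tree.

**Lemma 3.1.** For all $p\ge2$ and $r\ge1$, there is a system with $p$ hubs, $rp(p-1)/2$ items, and $r^{p-1}$ trees.

**Proof.** We use induction on $p$, maintaining $\delta_j<0$ for $j<p$. Since the drifts sum to zero, this implies $\sum_j|\delta_j|=2\delta_p$.

For $p=2$, take $r$ items of size 1. Item $k$ costs 0 at hub 1 and $k$ at hub 2. Let $L=r$ and $d(\tau)=(r-\tau,\tau)$. For $k-1<\tau<k$, place the items before $k$ at hub 2, place those after $k$ at hub 1, and divide item $k$ between the two hubs. The prices $(0,-k)$ show that this tree is strictly optimal. There are $r$ such trees.

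Now suppose that a system with $p$ hubs and $N$ trees is given. Add a hub $p+1$ and items $(k,j)$ for $1\le k\le r$ and $1\le j\le p$. Item $(k,j)$ has size $2L|\delta_j|$ and is adjacent only to hubs $j$ and $p+1$. It costs 0 at hub $j$. At hub $p+1$, it costs

$$2kK\quad\text{if }j=p,\qquad (2k+1)K\quad\text{if }j<p.$$

For $0<\tau'<2rL$, define the new loads by

$$d_j'(\tau')=d_j+(2rL-\tau')|\delta_j|\quad(j\le p),\qquad d'_{p+1}(\tau')=2\delta_p\tau'.$$

The total load equals the total size, and the new drift has the required signs.

Let $T$ be an old tree, strictly optimal at $\tau$. Fix $k$, and put $\tau'=2(k-1)L+\tau$. Place the new items as follows:

(a) all items $(k',j)$ with $k'<k$ go to hub $p+1$;

(b) item $(k,p)$ sends $2\tau\delta_p$ to hub $p+1$ and $2(L-\tau)\delta_p$ to hub $p$;

(c) every other new item $(k',j)$ goes to hub $j$.

Hub $p+1$ then receives $4(k-1)L\delta_p+2\tau\delta_p$, which is its load. The load left for the old items at a hub $j<p$ is

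$$d_j'(\tau')-2(r-k+1)L|\delta_j|=d_j+\tau\delta_j.$$

At hub $p$, it is

$$d_p'(\tau')-2(r-k+1)L\delta_p+2\tau\delta_p=d_p+\tau\delta_p.$$

The old flow on $T$ therefore completes a feasible flow. Its graph is a spanning tree, since item $(k,p)$ connects the new hub and all other new items are leaves.

It remains to check tightness. Shift the prices of $T$ so that $\pi_p=0$, which gives $|\pi_j|<K$ for $j\le p$, and set $\pi_{p+1}=-2kK$. Item $(k',p)$ compares 0 at hub $p$ with $2(k'-k)K$ at the new hub. For $j<p$, item $(k',j)$ compares $\pi_j$ with $(2(k'-k)+1)K$. The minimizers are exactly those used in (a)–(c), and the old items are unaffected.

Different pairs $(k,T)$ give different trees. The number of trees has thus been multiplied by $r$, at the expense of one hub and $rp$ items. □

The new system runs the old one forward $r$ times. Between runs, the items $(k,j)$ with $j<p$ move to the new hub and cancel the accumulated drift. The old path is never required to run backward, and this is why one new hub is enough.

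**An example.** Take $p=3$, $r=2$, and $K=3$. The items are shown in Table 1, and the loads are $(10-\tau,\,8-\tau,\,2\tau)$. Four different trees are strictly optimal at $\tau=1/2,\ 3/2,\ 9/2,\ 11/2$. Their prices are $(1,0,-6)$, $(2,0,-6)$, $(1,0,-12)$, and $(2,0,-12)$.

*Table 1. Sizes and costs for the example. A blank entry means that there is no edge.*

| Item | Size | Hub 1 | Hub 2 | Hub 3 |
|---|---|---|---|---|
| 1 | 1 | 0 | 1 | |
| 2 | 1 | 0 | 2 | |
| (1,1) | 4 | 0 | | 9 |
| (1,2) | 4 | | 0 | 6 |
| (2,1) | 4 | 0 | | 15 |
| (2,2) | 4 | | 0 | 12 |

For fixed $p$, the order of growth in Lemma 3.1 cannot be improved. Indeed, finitely many tight spanning trees remain tight when missing edges are given large costs and all costs are perturbed slightly. By Lemma 2.2 with $k=0$, a system with $q$ items therefore has at most $\binom{p+q-2}{p-1}$ trees.

Lemma 3.1 needs on the order of $p^2$ items, however. The next two lemmas serve when there are fewer. Both run the old system alternately forward and backward, as in Ref. 5.

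**Lemma 3.2.** For all $\ell,r\ge1$, there is a system with $2\ell$ hubs, $(2\ell-1)r$ items, and $r^\ell$ trees.

**Proof.** We maintain that one hub $u$ has drift $-1$, another hub $v$ has drift 1, and all other drifts are zero. The two-hub system above starts the induction.

Add hubs $u',v'$ and items $P_k,Q_k$ of size $L$, for $1\le k\le r$. Put $(u_k,v_k)=(u,v)$ for odd $k$, and $(u_k,v_k)=(v,u)$ for even $k$. Item $P_k$ costs 0 at $u'$ and $kK$ at $u_k$. Item $Q_k$ costs 0 at $v_k$ and $kK$ at $v'$. The new items have no other edges.

For $0<\tau'<rL$, give $u'$ the load $rL-\tau'$ and $v'$ the load $\tau'$. Give each old hub $j$ the constant load $d_j+L\,|\{k:v_k=j\}|$.

Let $\tau'=(k-1)L+\sigma$ with $0<\sigma<L$. Place each new item of index less than $k$ at the hub where its cost is positive, and each of index greater than $k$ at the hub where its cost is zero. Divide $P_k$ and $Q_k$, with the amount $\sigma$ at the positive cost. This meets the loads of $u'$ and $v'$. The loads left for the old items are $d(\sigma)$ if $k$ is odd and $d(L-\sigma)$ if $k$ is even.

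Each old tree therefore extends to a spanning tree with positive flow, once for each $k$. Extend its prices by

$$\pi_{u'}=\pi_{u_k}+kK,\qquad \pi_{v'}=\pi_{v_k}-kK.$$

Then $P_k$ and $Q_k$ are indifferent between their two hubs. Since $|\pi_u-\pi_v|<K$, every other new item strictly prefers the hub assigned to it. The number of trees is multiplied by $r$. □

The last lemma is essentially Zadeh's network. We include a proof because strict optimality is needed below.

**Lemma 3.3.** For all $\ell\ge1$, there is a system with $\ell+2$ hubs, $\ell+1$ items, and $2^{\ell-1}$ trees.

**Proof.** The hubs are $u,v,1,\dots,\ell$, and the items are $e_0,\dots,e_\ell$. Put $L=2^{\ell-1}$. Hubs $u$ and $v$ have loads $L-\tau$ and $\tau$, and the other loads are constant. Item $e_0$ has size $L$ and has edges of cost 0 to all hubs except $u$. Every other item has an edge of cost 0 to $u$ and no edge to $v$.

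For $\ell=1$, give $e_1$ and hub 1 mass 1, and join them at cost 0. The graph is a path, and it is strictly optimal.

For the induction step, add an item $e_{\ell+1}$ and a hub $\ell+1$, each of mass $L$. Include the edges of cost 0 just specified, and replace $L$ by $2L$ in the masses of $u$ and $e_0$. For $1\le j\le\ell$, join $e_{\ell+1}$ to hub $j$, and $e_j$ to hub $\ell+1$, at cost $K$.

An old tree that is strictly optimal at $\tau$, with prices $\pi$, gives two new trees.

(i) At parameter $\tau$, attach $e_{\ell+1}$ to $u$ and hub $\ell+1$ to $e_0$, both as leaves. Keep the old prices, and give hub $\ell+1$ the price $\pi_v$.

(ii) At parameter $2L-\tau$, let $e_{\ell+1}$, hub $\ell+1$, and $u$ take the places of $e_0$, $u$, and $v$, respectively, in the old tree and its flow. Let $e_0$ send $\tau$ to hub $\ell+1$ and $2L-\tau$ to $v$. Give hubs $\ell+1$ and $v$ the price $\pi_u-K$, give $u$ the price $\pi_v+K$, and keep the other prices.

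In both cases the masses are met, and the choice of $K$ makes the tree tight. Item $e_{\ell+1}$ is a leaf only in case (i), so the number of trees doubles. □

## 4. Lower Bounds

We now show that (NLP($t$)) can imitate these transportation problems. Suppose that we are given a bipartite graph on rows and columns, with costs $c_{ij}$ and with numbers $b_i>0$, $w_j>0$, and $a_j\in\mathbb R$.

Let $s$ be such that all $a_j+w_js$ are nonzero and at least one is positive. Define the transportation problem (TP($s$)) as follows. Delete the columns where $a_j+w_js<0$, and give every remaining column the mass $a_j+w_js$. Give row $i$ the mass $t_sb_i$, with $t_s$ chosen to equalize the two totals.

**Lemma 4.1.** Suppose that (TP($s$)) has a strictly optimal tree $T_s$ for each $s$ in a finite set. For $\epsilon>0$, let

$$E(i,j)=w_j^{-1}\exp(-\epsilon^2c_{ij}),\qquad V_j=w_j\exp(\epsilon a_j/w_j), \tag{6}$$

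with $E(i,j)=0$ where there is no edge. If $\epsilon$ is small enough, then each $T_s$, with the deleted columns isolated, is the only optimal basis at some $t>0$.

**Proof.** It suffices to treat one value of $s$. Let $\rho,\pi$ satisfy (4) for $T_s$. The function $y\mapsto-\log(-h'(y))$ is continuous and strictly increasing, and it equals $y+o(y)$ near zero. Its inverse $g$ therefore satisfies $g(z)=z+o(z)$ as $z\downarrow0$.

Set $y_j=0$ for the deleted columns. For the others, set

$$y_j=g\big(\epsilon(s+a_j/w_j)+\epsilon^2\pi_j\big),$$

which is defined and positive for small $\epsilon$. On an edge to a column that is not deleted,

$$E(i,j)\mu_j=\exp\big(-\epsilon s-\epsilon^2(c_{ij}+\pi_j)\big)\le\exp(-\epsilon s-\epsilon^2\rho_i),$$

with equality exactly on $T_s$. On an edge to a deleted column, $a_j/w_j<-s$, so that for small $\epsilon$

$$E(i,j)\mu_j=\exp(\epsilon a_j/w_j-\epsilon^2c_{ij})<\exp(-\epsilon s-\epsilon^2\rho_i).$$

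Thus the edges with $E(i,j)\mu_j=\lambda_i$ are exactly those of $T_s$.

We seek $x=\epsilon\xi$ supported on $T_s$, together with $t=\epsilon\bar t$. The constraints (2) become

$$\sum_i\exp(-\epsilon^2c_{ij})\,\xi_{ij}=w_jy_j/\epsilon,\qquad \sum_j\xi_{ij}=\bar t\,b_i, \tag{7}$$

where $j$ ranges over the columns that are not deleted. This is a square linear system in $(\xi,\bar t)$. As $\epsilon\downarrow0$, the first right-hand side tends to $a_j+w_js$.

The limiting system is nonsingular: summing the equations determines $\bar t$, and a flow on a tree is determined by the masses. Its solution is $t_s$ together with the positive flow on $T_s$. Hence (7) has a positive solution for small $\epsilon$, and that solution is optimal by (3).

Every optimal allocation at this $t$ has the same $y$ and is supported in $T_s$, by (3). It therefore coincides with the one just found. □

Either the items or the hubs of a system can be used as the resources. In the second case, columns that become active along the way supply one more level of nesting.

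**Lemma 4.2.** If there is a system with $p$ hubs, $q$ items, and $N$ trees, then

$$R(q,p)\ge N,\qquad R(p,\,q+pr)\ge rN\quad\text{for every } r\ge1.$$

**Proof.** For each of the $N$ trees, choose a parameter at which it is strictly optimal. Let $\tau_0$ be slightly smaller than the least of these, so that $d(\tau_0)>0$.

For the first inequality, let the rows be the items, with $b$ equal to their sizes, and let the columns be the hubs. Put $w=d(\tau_0)$ and $a=\delta$. For a chosen parameter $\tau$, take $s=1/(\tau-\tau_0)$. Then

$$a+ws=s\,d(\tau),\qquad t_s=s.$$

So (TP($s$)) is the problem at $\tau$ with all masses multiplied by $s$, and Lemma 4.1 applies.

For the second inequality, let the rows be the hubs, with $b=d(\tau_0)$. Let $\tau(s)$ be the function on $[0,r]$ that equals $\tau_0$ at even integers, equals $L$ at odd integers, and is linear in between. With $z^+=\max(z,0)$, define

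$$t(s)=1+C\sum_{k=0}^{r-1}(s-k)^+,\qquad \phi_i(s)=t(s)\,b_i-d_i(\tau(s)).$$

Each $\phi_i$ is piecewise linear and vanishes at 0. If $C$ is large, its initial slope and all changes in its slope are positive. Therefore

$$\phi_i(s)=\sum_{k=0}^{r-1}w_{ik}(s-k)^+,\qquad w_{ik}>0.$$

For each pair $(i,k)$, create a column adjacent only to row $i$, at cost 0, with $w=w_{ik}$ and $a=-kw_{ik}$. For each item, create a column having the edges and costs of that item, with $a$ equal to its size and, provisionally, $w=0$.

At a noninteger $s\in(0,r)$, we then have $t_s=t(s)$. The columns $(i,k)$ take $\phi_i(s)$ from row $i$ and leave exactly $d_i(\tau(s))$ for the items.

In each of the $r$ unit intervals, $\tau(s)$ passes through all $N$ chosen parameters. Each of the $N$ trees, with the undeleted columns $(i,k)$ attached as leaves, is thus strictly optimal somewhere in that interval. Different intervals have different sets of undeleted columns, so these $rN$ trees are distinct.

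Finally, replace $w=0$ by a small positive number. The finitely many tree flows remain positive, and tightness does not depend on the masses. Lemma 4.1 now applies. □

**Theorem 4.1.** For $m,n\ge2$,

$$R(m,n)\ge\max\left\{\left\lfloor\frac{2n}{m(m+1)}\right\rfloor^{m},\ \left\lfloor\frac{2m}{n(n-1)}\right\rfloor^{n-1}\right\}.$$

Consequently, $R(m,n)=\Theta(n^m)$ for fixed $m$, and $R(m,n)=\Theta(m^{n-1})$ for fixed $n$.

**Proof.** Lemmas 3.1 and 4.2 give

$$R\big(p,\ rp(p+1)/2\big)\ge r^p,\qquad R\big(rp(p-1)/2,\ p\big)\ge r^{p-1}.$$

Take $p=m$ in the first inequality and $p=n$ in the second, with $r$ as large as possible. The matching upper bounds follow from (5). □

**Theorem 4.2.** Let $k=\min(m,n)\ge6$ and $M=\max(m,n)$. Then

$$\max\Big\{2^{k-3},\ \big(\lfloor3M/k\rfloor-1\big)^{\lfloor k/6\rfloor}\Big\}\le R(m,n)\le(4eM/k)^k.$$

In particular, $\log R(m,n)=\Theta\big(k\log(2M/k)\big)$, with absolute constants.

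**Proof.** The upper bound follows from (5) and $\binom{m+n}{k}\le(2eM/k)^k$. Lemma 3.3 with $\ell=k-2$ and Lemma 4.2 give $R(k-1,k)\ge2^{k-3}$.

For the remaining bound, use Lemma 3.2 with $\ell=\lfloor k/6\rfloor$ and $r=\lfloor3M/k\rfloor-1$. The system has $p=2\ell\le k$ hubs, and its number $q$ of items satisfies

$$q+p\le2\ell(r+1)\le M.$$

If $m\ge n$, apply the first inequality of Lemma 4.2. Otherwise, apply the second with one column $(i,0)$ for each row. In either case, $R(m,n)\ge r^\ell$. Since $r\ge\max(2,M/k)\ge\sqrt{2M/k}$, the last assertion follows. □

## 5. Two Resources

The first bound in (5) is exact for $m=1$. It is also exact for $m=2$.

**Theorem 5.1.** For all $n\ge 1$, $R(2,n)=n^2$.

**Proof.** Since $F(2,a)=2a-1$, Theorem 2.1 gives $R(2,n)\le n^2$. For the reverse inequality, use the complete bipartite graph with

$$b=(1,1),\qquad c_{1j}=(-1)^jj,\qquad c_{2j}=0,\qquad a_j+w_js=4^j(s-j).$$

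At $s=k+1$, column $k$ has mass $4^k$. The earlier columns have total mass at most

$$4^k\sum_{i\ge1}(i+1)4^{-i}=\tfrac79\,4^k.$$

For $s$ slightly below or above $k+1$, column $k$ therefore holds more than half of the total. Consider the tree that shares column $k$ between the rows, joins the undeleted columns with $c_{1j}<c_{1k}$ to row 1, and joins the other undeleted columns to row 2. Its flow is positive. It is tight, with $\rho=(c_{1k},0)$ and $\pi_j=(c_{1k}-c_{1j})^+$.

Apply Lemma 4.1 to all these values of $s$. By (6), the ratios $E(1,j)/E(2,j)$ are distinct. At most one column can then satisfy the equality in (3) for both rows. The optimal $x$ is therefore unique for every $t$, and hence it is continuous in $t$.

For each $k$ with $2\le k\le n$, we have obtained two values of $t$ at which the active set is $\{1,\dots,k\}$. Column $k-1$ is shared at one of them and column $k$ at the other. Among the active columns, these two have the largest and the smallest ratio, in some order. By Lemma 2.1, the active set is constant between the two values of $t$.

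An active column is served by row 1 alone when its ratio exceeds $\lambda_1/\lambda_2$, and by row 2 alone when its ratio is smaller. A shared column has ratio equal to $\lambda_1/\lambda_2$. Hence $\lambda_1/\lambda_2$ moves continuously through all $k-1$ gaps between consecutive ratios, which gives $k-1$ bases with no shared column.

Each of the $k-2$ intermediate columns passes from one row to the other while remaining active. By continuity, it is shared at some $t$. Together with the two extreme columns, this gives $k$ further bases.

There is also one basis with active set $\{1\}$, obtained from $s$ slightly below 2. The total is $\sum_{k=1}^n(2k-1)=n^2$. □

## 6. Exponential Case

Let $h(y)=e^{-y}$, and fix a basis. By Eqs. (13) and (16) of Ref. 1, the associated $y_j$, $\log\mu_j$, and $\log\lambda_i$ are affine functions of $t$ (rows with $b_i=0$ being ignored). By Lemma 2.1 of Ref. 1, so are the allocations. Positivity of the allocations and the inequalities $\lambda_i\ge E(i,j)\mu_j$ are thus linear conditions on $t$, and each basis is optimal on an interval, possibly empty. Theorem 2.1 therefore bounds the number of affine formulas needed to give an optimal search plan for every search time.

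The trees of Lemma 4.1 satisfy all of these conditions strictly, apart from the equalities on the tree. Each of them is the only optimal basis on an open interval, and different trees require different affine formulas. The lower bounds of Theorems 4.1 and 4.2 consequently hold for the number of affine pieces of the optimal allocation.

A pivot of SIMPLX also follows a piecewise affine path. It needs at most $m+n$ passes, because edges are only deleted until its last step. Our results show that no comparable bound is possible for a path that remains optimal as the resources grow. Any extension of the single-resource methods of Refs. 2–4 that traces this path, or that tabulates an optimal basis for each $t$, must in the worst case produce on the order of $n^m$ bases when $m$ is fixed. When $m=n\ge6$, it must produce at least $2^{n-3}$.

Two limitations should be noted. First, the examples use widely differing scales, so they do not conflict with the good performance on random problems reported in Ref. 1, and they give no lower bound on the number of pivots for a single value of $t$. Second, when $m$ and $n$ grow together, our bounds agree only within a constant factor in the exponent. Whether $R(m,n)$ is always within a factor $2^{O(\min(m,n))}$ of $\binom{m+n-1}{m}$ remains open.
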